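# Limits of Graph-Independent Inequalities for the K-median Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Posner and Vohra strengthen the LP relaxation of the unit demand K-median problem on a tree by fixing variables and adding a family of valid inequalities. They ask where this is useful beyond 2-stars. We answer the question for trees, allowing any optimality-preserving fixing that is independent of K and of the edge lengths. The strengthened relaxation can be made exact for all K and all lengths if and only if the tree is a path, a 2-star or a double star.

We then consider all inequalities that are valid on a general graph and whose coefficients distinguish at most t classes of vertices. The family above has t = 3. For every K ≥ 2, the inequalities with t ≤ K + 1 together leave the worst case ratio at exactly 2 − 2/(K+1). This holds with unit edge lengths, and after adding any optimality-preserving linear constraints that depend only on the tree. The threshold is sharp: with t = K + 2, the worst case ratio on trees drops by at least 1/105.

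*Key words and phrases:* K-median, trees, valid inequalities, integrality gap

## 1 Introduction

Let $T=(V,E)$ be a tree with $n\ge3$ vertices, each with unit demand. Let $D$ be the set of distance matrices $w$ induced by positive edge lengths. For $w\in D$, the K-median problem is

$$
(IP)\qquad z^*=\min\Big\{wx:\ \sum_j x_{ij}=1,\ \ x_{ij}\le x_{jj},\ \ \sum_j x_{jj}=K,\ \ x\in\{0,1\}^{V\times V}\Big\}.
$$

We call a feasible point a *K-solution*. Vertex $j$ is a *median* if $x_{jj}=1$, and its *cluster* is $\{i:x_{ij}=1\}$. For a nonempty $M\subseteq V$, let $z(M)=\sum_i\min_{j\in M}w_{ij}$.

Let $P$ be the set of $x\ge0$ whose rows sum to one and that satisfy the *path consistency* constraints: $x_{ij}\le x_{pj}$ for each $p$ on the path from $i$ to $j$. This polytope is integral (Barany et al. [3]; see [5]). Its extreme points are the solutions, with any number of medians, whose clusters are subtrees. Every set of medians has a nearest-median assignment of this kind.

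Let $Q_K=\{x\in P:\sum_jx_{jj}=K\}$, and let $z^{LP}$ be the minimum of $wx$ over $Q_K$. Ward et al. [11] prove the tight bound

$$z^*\le\gamma\, z^{LP},\qquad \gamma=2-\frac{2}{K+1}.$$

De Vries, Posner and Vohra [5] show that $z^{LP}=z^*$ for all $K$ and $w$ only on paths and 1-stars (ordinary stars). They strengthen the relaxation in two ways. The first fixes to zero some variables that an optimal solution never needs. The second adds valid inequalities. To state these, write

$$y(U)=\sum_{j\in U}x_{jj},\qquad x(R,S)=\sum_{i\in R,\ j\in S,\ i\ne j}x_{ij}.$$

Partition $V$ into $R,S,U$, where $k=|R|-K\ge1$ and $S,U$ may be empty. Since $y(V)=K$, inequality (10) of [5] is equivalent to

$$y(U)+\frac{x(R,R)}{k}+\frac{x(R,S)}{k+1}\ \ge\ 1. \tag{1}$$

Both devices are applied in [5] to 2-stars. That paper closes by asking where else (1) is useful, and which constraints describe tree distances. (Our statement numbers refer to its preprint version.)

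Other facets of the general K-median polytope are given by Avella and Sassano [1], de Farias [4], and Zhao and Posner [12]. Baïou and Barahona [2] study integrality of the basic relaxation when assignments follow the arcs of a digraph. The closest lower bounds that we know are the star examples of [5, 6, 9]. These concern the basic relaxation, and the fractional point in the example of [5] violates (1).

In this paper, we determine how much the two devices can achieve. Section 2 formalizes the first device and shows that integrality of the polytope for all $K$ is attainable only on 1-stars. In Section 3, we find all trees on which fixing and (1) give the optimal value. Section 4 contains the main lower bound. It covers every optimality-preserving restriction that depends only on $T$, combined with every graph-independent inequality that has at most $K+1$ classes of vertices. Section 5 shows that $K+1$ cannot be replaced by $K+2$. We end with some open questions.

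## 2 Restrictions and Integrality

In this section, we identify solutions that no optimality-preserving constraint can remove.

A *restriction* is a convex set $C$, depending only on $T$, such that $C\cap P$ contains an optimal solution of $(IP)$ for every $K$ and every $w\in D$. A *fixing* is a restriction of the form $\{x:x_{ij}=0\text{ for }(i,j)\in Z\}$. An inequality is *graph-independent* if it holds for every K-solution, whether path consistent or not. The inequalities (1) are graph-independent [5, Theorem 12].

Call an integer point of $P$ *centered* if deleting the median from any cluster leaves only components with fewer than half of the vertices of that cluster.

**Lemma 1** *Every restriction contains every centered point.*

*Proof.* Let $x$ be centered, and let $K$ be its number of medians. Give length 1 to the edges inside clusters and length $n^2$ to the others. Then $wx<n^2$, so no optimal solution assigns a vertex across a long edge. Each cluster of $x$ therefore contains exactly one median of an optimal solution.

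Within a cluster, each step away from the median of $x$ strictly increases the total distance. Hence $x$ is the unique optimal solution. □

**Theorem 1** *Suppose that $T$ is not a 1-star, and let $C$ be any restriction. For $K=n-1$, some point of $Q_K\cap C$ satisfies every graph-independent inequality but is not a convex combination of integer points of $Q_K$.*

*Proof.* The set $C\cap P$ contains a 1-solution $x^1$, with median $q$, and the unique $n$-solution $x^n$. Thus

$$x=\frac{x^1+(n-2)x^n}{n-1}\in Q_{n-1}\cap C.$$

For each $i\ne q$, consider the $(n-1)$-solution that assigns $i$ to $q$ and makes all other vertices medians. The point $x$ is their average, so it satisfies every graph-independent inequality.

Some $i\ne q$ is not adjacent to $q$, and $x_{iq}>0$. An integer point of $P$ that assigns $i$ to $q$ has at least two non-medians, so it is not in $Q_{n-1}$. □

**Remark** Theorem 1 applies to 2-stars. With path consistency included, the integrality assertions of Theorem 14 and of the case $K=n-1$ of Theorem 5 in the preprint of [5] therefore do not hold as stated. We have not compared these statements with the journal version. The conclusion that the strengthened relaxation gives the optimal *value* on 2-stars is correct, and we prove it in Lemma 3.

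## 3 Trees with an Exact Strengthened Relaxation

Call $T$ *exact* if there is a fixing $C$ such that

$$\min\{wx:\ x\in Q_K\cap C,\ x\text{ satisfies (1)}\}=z^*\quad\text{for all }K\text{ and all }w\in D.$$

The left side never exceeds $z^*$. A *2-star* consists of a center of degree at least three and legs with one or two vertices each. A *double star* has exactly two vertices that are not leaves. We first give a six-vertex obstruction to exactness, and then show that it is the only one.

**Lemma 2** *If a path with three edges starts at a vertex of degree at least three, then $T$ is not exact.*

*Proof.* Let the path be $c,u_1,u_2,u_3$, and let $l_1,l_2$ be two other neighbors of $c$. Set $F=\{c,l_1,l_2,u_1,u_2\}$ and $K=n-3$. Give length 2 to $cl_1$ and $cl_2$, length 1 to $cu_1$ and $u_1u_2$, and length 10 to all other edges.

In each of the following points of $P$, every vertex outside $F$ is a cluster by itself.

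| Point | Medians in $F$ | Other assignments | Cost |
|---|---|---|---|
| $x^A$ | $c$ | $l_1,l_2,u_1,u_2\to c$ | 7 |
| $x^B$ | $l_1,l_2,u_1$ | $c,u_2\to u_1$ | 2 |
| $x^1$ | $c,u_1$ | $l_1,l_2\to c$ and $u_2\to u_1$ | 5 |
| $x^2$ | $c,u_2$ | $l_1,l_2\to c$ and $u_1\to u_2$ | 5 |

A K-solution of cost below 10 has exactly two medians in $F$. Checking the pairs gives $z^*=5$. The point $x^0=(x^A+x^B)/2\in Q_K$ has cost $9/2$.

Each assignment in the table occurs in a centered point. To see this, complete one of the clusters $F$, $\{c,u_1,u_2\}$ or $\{u_1,u_2,u_3\}$ by singletons, and use the $n$-solution for the diagonal variables. By Lemma 1, all four points belong to every fixing.

We claim that no inequality (1) is violated by $x^0$ and tight at both $x^1$ and $x^2$. Suppose that one is, and denote its left side by $\Lambda$. Let $A$ and $B$ be the full sets of medians of $x^A$ and $x^B$, so that $|A|=K-1$ and $|B|=K+1$.

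If a set $M$ of medians misses $U$, then $R$ contains

$$k+K-|M|+|M\cap S|$$

non-medians, and each contributes at least $1/(k+1)$ to $\Lambda$. Hence $\Lambda(x^A)\ge1$, whether or not $A$ meets $U$. It follows that $\Lambda(x^B)<1$ and $B\cap U=\emptyset$. The same count gives $\Lambda(x^B)=1-1/k$ if $B\subseteq R$, and $\Lambda(x^B)\ge1-1/(k+1)$ otherwise.

*Case 1. $c\in R$.* Then $\Lambda(x^A)\ge1+1/k$, so $x^0$ does not violate the inequality.

*Case 2. $c\in S$.* Then $\Lambda(x^A)\ge1+1/(k+1)$, so the violation forces $B\subseteq R$. If $u_2\in R$, then $k=2$ and $\Lambda(x^2)=2/3+1/2>1$. Otherwise, $k=1$. Then $l_1,l_2$ together contribute 1 to $\Lambda(x^2)$, and the cluster of $u_2$ contributes a positive amount. Thus $x^2$ is not tight.

*Case 3. $c\in U$.* The median $c$ contributes 1 at both $x^1$ and $x^2$, so all other terms vanish there. This gives $u_1,u_2\notin U$, and then $u_1,u_2\notin R$. Thus $|R|\le n-3=K$, contrary to $k\ge1$.

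This proves the claim. The family (1) is finite, so $\eta x^0+(1-\eta)(x^1+x^2)/2$ satisfies all of it for small $\eta>0$. The cost of this point is below 5. □

For the positive results, we use the fixings of [5]. The first is

$$x_{il}=0\quad\text{for every leaf } l \text{ and every } i\neq l. \tag{2}$$

It preserves optimality because a median at a leaf of $T$, in a cluster with more than one vertex, can be moved to its neighbor without increasing the cost. Under (2), if $U=\{u\}$ and $S$ consists of leaves, then (1) becomes

$$x(R,R)\ge(|R|-K)(1-x_{uu}). \tag{3}$$

This also holds trivially when $|R|\le K$. Since $Q_1$ and $Q_n$ are faces of $P$, we may assume that $2\le K\le n-1$.

The next two proofs share one argument. We write a feasible point as a convex combination $x=\sum_{i\ge0}p_ix^i$, ignoring terms with $p_i=0$, and set $K_i=\sum_jx^i_{jj}$. We find convex piecewise linear functions $f_i$, with integer breakpoints, such that $wx^i\ge f_i(K_i)$ and $f_i(K)\ge z^*$.

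If every $K_i=K$, then $wx\ge z^*$. Otherwise, it suffices to find $\mu$ such that, for each $i\ge1$,

$$K_i\le K\qquad\text{and}\qquad f_0(K)-f_0(K+1)\le\mu\le f_i(K-1)-f_i(K). \tag{4}$$

Indeed, we then have $K_0\ge K$, and convexity gives $wx\ge\sum_ip_i\big(z^*+\mu(K-K_i)\big)=z^*$.

**Lemma 3** *Every 2-star is exact.*

*Proof.* Let $c$ be the center, let $N_c$ be its set of neighbors, and let $d=|N_c|$. Denote a leg with two vertices by $(q,l)$, where $q\in N_c$.

In addition to (2), fix $x_{iq}=0$ whenever $q\in N_c$ and $i$ is neither $c$ nor in the leg of $q$. This preserves optimality. A cluster of $q$ that contains such an $i$ has at least two vertices on the side of $c$, so its median can be moved to $c$.

Let $x$ be feasible, and set $p_0=x_{cc}$ and $p_1=1-p_0$. For $q\in N_c$, we have $x_{qq}=1-x_{qc}\ge p_1$. In $x^1$, make every $q\in N_c$ a median and set

$$p_1x^1_{cq}=x_{cq},\qquad p_1x^1_{lq}=\min\{x_{lq},p_1\},\qquad x^1_{ll}=1-x^1_{lq}.$$

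Inequality (3), with $u=c$ and $R=N_c\cup\{l:x_{lq}<p_1\}$, gives $K_1\le K$. For integer $k$, let $f_1(k)$ be $\min_qw_{cq}$ plus the sum of all but the $k-d$ largest lengths $w_{ql}$.

In the remaining part $x^0$, vertex $c$ is a median. On a leg $(q,l)$, the vector $p_0x^0$ combines four integral assignments, with median sets $\emptyset,\{l\},\{q\},\{q,l\}$. Their weights are the nonnegative numbers

$$x_{lc},\qquad x_{qc}-x_{lc},\qquad (x_{lq}-p_1)^+,\qquad x_{qq}-\max\{x_{lq},p_1\}.$$

The least costs of the leg with zero, one and two medians are $2w_{cq}+w_{ql}$, $\min\{w_{cq},w_{ql}\}$ and $0$. Thus the second median saves less than the first, and it saves at most $w_{ql}$. A leg with one vertex has the single saving $w_{cq}$. Let $f_0(k)$ be $z(\{c\})$ minus the $k-1$ largest savings. After linear interpolation, $f_0$ and $f_1$ have the required properties.

If $p_1=0$ or $K=d$, then every $K_i=K$. Otherwise $K>d$, and we let $\mu$ be the $(K-d)$-th largest length $w_{ql}$. Then $f_1(K-1)-f_1(K)=\mu$. Among the $K$ largest savings, at least $K-d$ are second savings. Hence $f_0(K)-f_0(K+1)\le\mu$, and (4) holds. □

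**Lemma 4** *Every double star is exact.*

*Proof.* Let $c_1,c_2$ be the centers, impose (2), and let $x$ be feasible. Set

$$p_1=1-x_{c_2c_2},\qquad p_2=1-x_{c_1c_1},\qquad p_0=1-p_1-p_2.$$

Since $p_1=x_{c_2c_1}\le x_{c_1c_1}$, we have $p_0\ge0$.

For $i=1,2$, the point $x^i$ assigns both centers to $c_i$ and has $p_ix^i_{lc_i}=\min\{x_{lc_i},p_i\}$ for every leaf $l$. In $x^0$, both centers are medians, and $p_0x^0_{lc_i}=(x_{lc_i}-p_i)^+$ for each leaf $l$ adjacent to $c_i$. In all three points, the rest of each leaf is assigned to itself.

For a leaf adjacent to $c_1$, path consistency gives $x_{lc_1}\le p_0+p_1$ and $x_{lc_2}\le p_2$. The symmetric bounds hold at $c_2$. Thus the three points are nonnegative, and $x=\sum_ip_ix^i$.

Inequality (3), with $u=c_2$ and $R=\{c_1\}\cup\{\text{leaves }l:x_{lc_1}<p_1\}$, gives $K_1\le K$. Likewise, $K_2\le K$.

For $i=1,2$, let $f_i(k)$ be $z(\{c_i\})$ minus the $k-1$ largest distances from leaves to $c_i$. Let $f_0(k)$ be $z(\{c_1,c_2\})$ minus the $k-2$ largest lengths of leaf edges. Each leaf is at least as far from $c_i$ as from its own neighbor. Therefore (4) holds when $\mu$ is the $(K-1)$-th largest length of a leaf edge. □

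**Theorem 2** *A tree is exact if and only if it is a path, a 2-star or a double star.*

*Proof.* On a path, $z^{LP}=z^*$ ([5, Theorem 2]; see also [8]). Lemmas 3 and 4 cover the other two types.

Conversely, let $T$ be exact and not a path. By Lemma 2, each vertex of degree at least three is within two edges of every vertex. If there is one such vertex, then $T$ is a 2-star. If there are at least two, then any two are adjacent and all their other neighbors are leaves. Hence $T$ is a double star. □

## 4 Inequalities with at Most K + 1 Classes

An inequality $\pi x\le\pi_0$ has *at most $t$ classes* if $V$ can be partitioned into at most $t$ sets so that:

- for $i\ne j$, the coefficient $\pi_{ij}$ depends only on the classes of $i$ and $j$;
- the coefficient $\pi_{jj}$ depends only on the class of $j$.

The coefficients are otherwise arbitrary, and different inequalities may use different partitions. Each inequality (1) has at most three classes. Let $Q_K^t$ be the set of points of $Q_K$ that satisfy all graph-independent inequalities with at most $t$ classes.

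In this section, we fix $K\ge2$ and construct a cheap point of $Q_K^{K+1}$ that lies in every restriction. We start from the usual example of a star with $K+1$ heavy branches. The new feature is that the medians of $K$ branches are spread over many vertices, while each remains at the center of its cluster.

Choose integers $h\ge8K(K+1)$, $N=h^3$ and $L>2N$. Set

$$\delta=4K(K+1)/h\le1/2.$$

The tree has unit edge lengths and a vertex $c$ with branches $0,1,\dots,K$. Its size is controlled by a further integer $v$.

- For $r\ge1$, branch $r$ is a path of $L+N$ vertices leading away from $c$. It has $v$ leaves attached to its $L$-th vertex and $v+L-N-1$ leaves attached to its last vertex. Its total size is $\nu=2v+2L-1$.
- Branch 0 is a path of $L$ vertices. Its last vertex, $u_0$, has $\nu+L+2NK$ leaves attached.

Take $v$ large enough that branch 0 has at most $2\nu$ vertices.

For $r\ge1$ and $1\le s\le N$, let $u_{r,s}$ be the $(L+s)$-th vertex on the path of branch $r$. Let $O_{r,s}$ be this branch without its first $2s$ path vertices. Note that $O_{r,s}$ contains all of $u_{r,1},\dots,u_{r,N}$.

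For $\mathbf s=(s_1,\dots,s_K)\in\{1,\dots,N\}^K$, we define two types of integer points of $P$. Each has $|I|+1$ medians.

- For $I\subseteq\{1,\dots,K\}$, the point $X(I,\mathbf s)$ assigns $O_{r,s_r}$ to $u_{r,s_r}$ for each $r\in I$. It assigns all other vertices to $u_0$.
- For $I\subseteq\{0,\dots,K\}$, the point $Y(I,\mathbf s)$ assigns $O_{r,s_r}$ to $u_{r,s_r}$ for each $r\in I\setminus\{0\}$, and assigns branch 0 to $u_0$ if $0\in I$. It assigns all other vertices to $c$.

In both types, adding $r$ to $I$ changes the point by a vector that depends only on $r$ and, when $r\ge1$, on $s_r$. We call this property *additivity*.

Let $x^A$ assign every vertex to $c$. Let $x^B(\mathbf s)=X(\{1,\dots,K\},\mathbf s)$, and let $\bar x^B$ be its average over $\mathbf s$. Let $\bar X$ and $\bar Y$ be the averages of $X(I,\mathbf s)$ and $Y(I,\mathbf s)$ over all $\mathbf s$ and all allowed $I$ with $|I|=K-1$. Our point is

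$$\hat x=(1-2\delta)\,\frac{x^A+(K-1)\bar x^B}{K}+\delta\bar X+\delta\bar Y. \tag{5}$$

Since $1+(K-1)(K+1)=K^2$, we have $\hat x\in Q_K$.

**Lemma 5** *Every restriction contains $\hat x$.*

*Proof.* We show that $\hat x$ is a convex combination of centered points, and apply Lemma 1.

Every branch has fewer than $n/2$ vertices, so $x^A$ is centered. The set $O_{r,s}$ has $v+L-s-1$ vertices on each side of $u_{r,s}$. When $|I|\ge K-1$, the cluster of $u_0$ in $X(I,\mathbf s)$ contains at most $L+\nu+2NK$ vertices other than $u_0$ and its leaves. Hence these points $X(I,\mathbf s)$ are centered. This covers $\bar x^B$ and $\bar X$.

By additivity,

$$\bar Y=\frac{2}{K+1}\,x^A+\frac{K-1}{K+1}\cdot\frac1N\sum_{s=1}^NY\big(\{0,\dots,K\},(s,\dots,s)\big).$$

In each point of the sum, the cluster of $c$ consists of $c$ and $K\ge2$ paths of equal length. The other clusters are branch 0 and the sets $O_{r,s}$. These points are therefore centered as well. □

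**Lemma 6** $\hat x\in Q_K^{K+1}$.

*Proof.* Let $\pi x\le\pi_0$ be graph-independent with at most $K+1$ classes. Write

$$\pi x=\sum_{i,j}p(i,j)x_{ij}+\sum_jf(j)x_{jj},$$

where the first sum includes $i=j$, and where $p$ and $f$ depend only on classes. The slack $\sigma(x)=\pi_0-\pi x$ is nonnegative at every K-solution. In particular, it is nonnegative at every point in the averages $\bar X$ and $\bar Y$.

*Step 1. Choosing medians in large classes.* Fix $r\ge1$. Let $g_r(s)$ be the change in $\pi X(I,\mathbf s)$ when $r$ is added to $I$ with $s_r=s$. Let $\bar g_r$ be its average over $s$.

Suppose that $r\in I$ and $|I|=K-1$. Replacing $s_r$ by any $s$ gives a K-solution, so

$$g_r(s)-g_r(s_r)\le\sigma(X(I,\mathbf s)).$$

At least half of the points in $\bar X$ have $r\in I$. Averaging over them gives

$$g_r(s)-\bar g_r\le2\sigma(\bar X)\quad\text{for every }s. \tag{6}$$

Call $s$ *common* for $r$ if the class of $u_{r,s}$ contains more than $h^2$ of the vertices $u_{r,1},\dots,u_{r,N}$. At most $(K+1)h^2\le N/2$ values are not common. The numbers $g_r(s)-\bar g_r$ sum to zero. By (6), some common $s_r$ therefore satisfies

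$$g_r(s_r)-\bar g_r\ge-\frac{4(K+1)}{h}\,\sigma(\bar X).$$

Choose such an $s_r$ for each $r$, and put $x^B=x^B(\mathbf s)$. Additivity gives

$$\sigma(\bar x^B)\ge\sigma(x^B)-\delta\,\sigma(\bar X). \tag{7}$$

*Step 2. Using a repeated class.* We show that

$$\sigma(x^A)+(K-1)\sigma(x^B)\ge-(K-1)\,\delta\,\sigma(\bar Y). \tag{8}$$

Among $c$ and the $K+1$ medians of $x^B$, two vertices share a class.

*Case 1. Vertex $c$ shares a class with a median $q$ of $x^B$.*

For each of the other $K$ medians, form a K-solution from $x^B$ by reassigning its whole cluster to $q$. These solutions sum to $(K-1)x^B+x^q$, where $x^q$ assigns every vertex to $q$. Since $\pi x^q=\pi x^A$, the left side of (8) is nonnegative.

*Case 2. Two medians $j$ and $q$ of $x^B$ share a class.*

At least one of them is not $u_0$, so let $j=u_{r,s_r}$. Let $J$ be the set of vertices among $u_{r,1},\dots,u_{r,N}$ in this class. Then $|J|>h^2$. Set $\Delta=p(j,c)-p(j,j)$.

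Reassigning the cluster of $j$ to $q$ turns $x^B$ into a K-solution. Thus

$$\sigma(x^B)+f(j)\ge0.$$

Making $K-1$ vertices of $J$ into singleton clusters turns $x^A$ into a K-solution. Thus

$$\sigma(x^A)-(K-1)\big(f(j)-\Delta\big)\ge0.$$

Together, these show that the left side of (8) is at least $-(K-1)\Delta$. We may therefore assume that $\Delta>0$.

Consider the points in $\bar Y$ that have a median in $J$. They form a fraction

$$\frac{K-1}{K+1}\cdot\frac{|J|}{N}\ge\frac1{3h}$$

of the average. In each of them, that median serves all of $J$, and $c$ is also a median. Reassigning $h^2$ non-medians of $J$ to $c$ gives a K-solution, so the slack of the original point is at least $h^2\Delta$. Hence $\sigma(\bar Y)\ge h\Delta/3$. This gives $\Delta\le\delta\sigma(\bar Y)$ and proves (8).

By (7) and (8), the slack of $\big(x^A+(K-1)\bar x^B\big)/K$ is at least $-\delta\big(\sigma(\bar X)+\sigma(\bar Y)\big)$. Now (5) gives $\sigma(\hat x)\ge0$. □

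**Theorem 3** *For every $K\ge2$ and $\epsilon>0$, there is a tree with unit edge lengths and a point $\hat x\in Q_K^{K+1}$ that lies in every restriction and satisfies*

$$z^*\ge\Big(2-\frac{2}{K+1}-\epsilon\Big)\,w\hat x.$$

*Proof.* By Lemmas 5 and 6, only the costs remain to be compared. Each branch has at least $2v$ leaves, all at distance at least $L$ from $c$.

Consider any set of $K$ medians. If two branches contain no median, then the cost is at least $4vL$. Otherwise, one branch is empty and each other branch has exactly one median. Let $e$ be the distance from $c$ to its nearest median. The empty branch costs at least $2v(L+e)$, and the branch of that nearest median costs at least $2v(L-e)$. Thus $z^*\ge4vL$.

Fix $h$ and $L$, and let $v\to\infty$. Then $n=2(K+1)v+O(1)$, and only $O(1)$ vertices are not leaves. Every vertex is within $L+N+1$ of $c$. In each $x^B(\mathbf s)$, every leaf is within $N+1$ of its median. Therefore

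$$w\hat x\le n\Big[\Big(\frac1K+4\delta\Big)(L+N+1)+N+1\Big]+O(1).$$

Let $v$, then $L$, and then $h$ tend to infinity. The resulting lower bound on $z^*/w\hat x$ tends to $2K/(K+1)$. □

**Remark** Since $K+1\ge3$, the point $\hat x$ satisfies (1). For every $K\ge2$, the worst case ratio thus remains exactly $\gamma$ after adding (1) and any restriction.

## 5 When K + 2 Classes Are Allowed

We now show that the number of classes in Theorem 3 is best possible. Let $W_0,\dots,W_K$ be disjoint nonempty sets of vertices, and let $U$ contain the remaining vertices. Consider

$$y(U)+\sum_{r=0}^K\frac1{|W_r|}\sum_{r'\ne r}x(W_r,W_{r'})\ \ge\ 1. \tag{9}$$

If a K-solution has no median in $U$, then some $W_r$ has no median and is assigned entirely to the other sets $W_{r'}$. Thus (9) is graph-independent, and it has at most $K+2$ classes. When all the sets $W_r$ are singletons, it is a case of (1).

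The next lemma shows that (9) is strong whenever one extra median makes the cost small.

**Lemma 7** *Let $K\ge2$, $x\in Q_K^{K+2}$ and $B\subseteq V$ with $|B|=K+1$. Then*

$$z^*\le\frac{4K}{3K+1}\,wx+\frac{19}{3}\,z(B).$$

*Proof.* For $q\in B$, let $d_q$ be the distance from $q$ to $B\setminus\{q\}$, and let $\rho_{qj}=w_{qj}/d_q$. For $q\ne q'$,

$$\rho_{qj}+\rho_{q'j}\ge(w_{qj}+w_{q'j})/w_{qq'}\ge1.$$

The sets $W_q=\{j:\rho_{qj}<1/4\}$ are therefore disjoint, and we use them in (9). Let $\beta_{qj}=1/4$ if $j\notin U\cup W_q$, and let $\beta_{qj}=0$ otherwise. Set $\alpha=\frac12+\frac1{4K}$. We claim that, for every $j$,

$$\sum_{q\in B}(\alpha+\beta_{qj}-\rho_{qj})^++\tfrac14\,\mathbf 1[j\in U]\ \le\ \alpha. \tag{10}$$

Let $s=\min_q\rho_{qj}$. The left side of (10) is at most

$$
\begin{cases}
\alpha-s+K(\alpha-\frac34+s)^+, & 0\le s<\frac14,\\[2pt]
\alpha-s+K(\alpha-1+s)^++\frac14, & \frac14\le s\le\frac12,\\[2pt]
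(K+1)(\alpha-\frac12)+\frac14, & s>\frac12 .
\end{cases}
$$

The first two expressions are convex in $s$ and equal $\alpha$ at both ends of their intervals. The third equals $\alpha$. This proves (10).

Let $\xi_{qj}$ be the average of $x_{ij}$ over $i\in W_q$. Then $0\le\xi_{qj}\le x_{jj}$ and $\sum_j\xi_{qj}=1$. By (9) and (10),

$$
\begin{aligned}
\sum_{q,j}\rho_{qj}\xi_{qj}
&=(K+1)\alpha+\sum_{q,j}\beta_{qj}\xi_{qj}-\sum_{q,j}(\alpha+\beta_{qj}-\rho_{qj})\xi_{qj}\\
&\ge(K+1)\alpha+\frac{1-y(U)}4-\Big(K\alpha-\frac{y(U)}4\Big)=\frac{3K+1}{4K}.
\end{aligned}
$$

Assign each vertex to a nearest member of $B$, and let $V_q\supseteq W_q$ be the cluster of $q$. Deleting $q$ from $B$ shows that $z^*\le z(B)+|V_q|d_q$. Also, $|V_q\setminus W_q|\,d_q\le4z(B)$. Hence $|W_q|d_q\ge z^*-5z(B)$.

We may assume that $z^*\ge5z(B)$, since otherwise the lemma is immediate. Using $w_{ij}\ge w_{qj}-w_{iq}$ for $i\in W_q$, we obtain

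$$wx\ge\sum_q|W_q|d_q\sum_j\rho_{qj}\xi_{qj}-z(B)\ge\frac{3K+1}{4K}\big(z^*-5z(B)\big)-z(B).$$

The result follows because $4K/(3K+1)<4/3$. □

Now suppose that $z^{LP}<z^*$. An optimal extreme point of $Q_K$ lies between two integer points of $P$. Let their sets of medians be $A$ and $B$, where $a=|A|<K<b=|B|$, and let $m=b-K$.

By LP duality, there is a multiplier $\lambda$ for which both sets minimize $z(M)+\lambda|M|$. It is positive, because adding a vertex to $A$ decreases $z$. Thus

$$z(A)=z(B)+\lambda(b-a),\qquad z^{LP}=z(B)+\lambda m.$$

We use the following bound of Ward et al. [11], which is displayed in the proof of Theorem 9 of [5]:

$$z^*\le\frac{2(b-K)z(A)+(K-a)z(B)}{2b-K-a}.$$

In our notation, it gives

$$z^*-z^{LP}\le\lambda m\,\frac{K-a}{2m+K-a}\le\lambda m\,\frac{K-1}{2m+K-1}. \tag{11}$$

A second bound comes from grouping the members of $B$ around their nearest members of $A$. This rounding idea is due to Jain and Vazirani [7] and Li and Svensson [10].

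**Lemma 8** *With the notation above, $z^*-z^{LP}\le\lambda+2z(B)$.*

*Proof.* For $q\in B$, let $V_q$ be its cluster in a nearest-median assignment, and let $p(q)$ be a nearest member of $A$. Set

$$\Delta_q=\sum_{i\in V_q}(w_{i,p(q)}-w_{iq}).$$

Each summand is at most $w_{q,p(q)}\le w_{iq}+\min_{p\in A}w_{ip}$. Thus

$$\sum_q\Delta_q\le z(A)+z(B)=2z(B)+\lambda(b-a).$$

For $p\in A$, let $B_p=\{q:p(q)=p\}$. For $G\subseteq B_p$, let

$$\phi(G)=\sum_{q\in G}\Delta_q-\lambda(|G|-1).$$

Replacing $G$ by $p$ in $B$ cannot decrease $z(M)+\lambda|M|$, so $\phi(G)\ge0$. Also, $\sum_{p\in A}\phi(B_p)\le2z(B)$. Since $\phi(G)+\phi(B_p\setminus G)=\phi(B_p)+\lambda$, we have $\phi(G)\le\phi(B_p)+\lambda$.

Now $\sum_p(|B_p|-1)=b-a>m$. We can therefore choose nonempty sets $G_p\subseteq B_p$, for some of the $p\in A$, such that $\sum(|G_p|-1)=m$ and $G_p=B_p$ with at most one exception. Replacing each $G_p$ by $p$ leaves at most $K$ medians. Their cost is at most

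$$z(B)+\lambda m+\sum\phi(G_p)\le z^{LP}+2z(B)+\lambda.\qquad\square$$

**Theorem 4** *For every tree, every $w\in D$, every $K\ge2$ and every $x\in Q_K^{K+2}$,*

$$z^*\le\Big(2-\frac{2}{K+1}-\frac1{105}\Big)\,wx.$$

*Proof.* We have $wx\ge z^{LP}$, and we may assume that $z^{LP}<z^*$.

*Case 1. $m=1$.*

Here $\lambda=z^{LP}-z(B)$, so (11) gives $z^*\le\gamma\,wx-z(B)/3$. Add 19 times this inequality to the inequality of Lemma 7. The result is

$$20z^*\le\Big(19\gamma+\frac{4K}{3K+1}\Big)wx.$$

Since

$$\gamma-\frac{4K}{3K+1}=\frac{K-1}{K+1}\cdot\frac{2K}{3K+1}\ge\frac4{21},$$

we obtain $z^*\le(\gamma-1/105)\,wx$.

*Case 2. $m\ge2$.*

By (11), $z^*\le\big(2-\frac4{K+3}\big)z^{LP}$. For $2\le K\le9$, this factor is smaller than $\gamma$ by

$$\frac{2(K-1)}{(K+1)(K+3)}\ge\frac1{60}.$$

For $K\ge10$, combine (11), Lemma 8 and $\lambda\le\lambda m/2$ to get

$$z^*-z^{LP}\le\tfrac35\lambda m+\tfrac25\big(\lambda+2z(B)\big)\le\tfrac45z^{LP}.$$

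In this range, $9/5\le\gamma-1/55$. □

## 6 Some Open Questions

We have not optimized the constant $1/105$. The exact worst case ratio of $Q_K^{K+2}$ remains open, as does the behavior of $Q_K^t$ for larger $t$. In particular, we do not know whether some $t$ that depends only on $K$ gives the optimal value on every tree.

Theorem 2 concerns fixings, while Theorems 1 and 3 allow arbitrary restrictions. Which further trees become exact when (1) is combined with an arbitrary restriction?

Finally, Theorem 3 does not cover constraints that depend on both $K$ and the tree. Lemke's description of the 2-median polytope [5, 9] is of this kind, and it is exact. It would be useful to have comparably simple constraints in the original variables that lower the worst case ratio for every $K$.

## References

[1] P. Avella and A. Sassano. 2001. On the p-median polytope, *Mathematical Programming*, 89, 395–411.

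[2] M. Baïou and F. Barahona. 2011. On the linear relaxation of the p-median problem, *Discrete Optimization*, 8, 344–375.

[3] I. Barany, J. Edmonds and L. Wolsey. 1986. Packing and covering a tree by subtrees, *Combinatorica*, 6, 221–233.

[4] I. R. de Farias Jr. 2001. A family of facets for the uncapacitated p-median polytope, *Operations Research Letters*, 28, 161–167.

[5] S. de Vries, M. E. Posner and R. V. Vohra. 2007. Polyhedral properties of the K-median problem on a tree, *Mathematical Programming*, 110, 261–285. Preprint: Discussion Paper 1367, Northwestern University, 2003.

[6] K. Jain, M. Mahdian and A. Saberi. 2002. A new greedy approach for facility location problems, *34th Annual ACM Symposium on Theory of Computing*, 731–740.

[7] K. Jain and V. V. Vazirani. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, *Journal of the ACM*, 48, 274–296.

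[8] A. Kolen and A. Tamir. 1990. Covering problems, in *Discrete Location Theory*, P. B. Mirchandani and R. L. Francis eds., Wiley-Interscience, New York, 263–304.

[9] P. Lemke. 1986. Some Properties of the K-median Problem Polytope, Ph.D. dissertation, Rensselaer Polytechnic Institute, Troy, NY.

[10] S. Li and O. Svensson. 2016. Approximating k-median via pseudo-approximation, *SIAM Journal on Computing*, 45, 530–547.

[11] J. Ward, R. T. Wong, P. Lemke and A. Oudjit. 1994. Properties of the tree K-median linear programming relaxation, manuscript.

[12] W. Zhao and M. E. Posner. 2011. A large class of facets for the K-median polytope, *Mathematical Programming*, 128, 171–203.
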